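\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]

\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\osc}{osc}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Optimal H\"older Exponents and Gradient Estimates for Degenerate Stochastic HJB Equations with Measurable Costs and Singular Terminal Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
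\maketitle

\begin{abstract}
We consider non-Markovian control problems, such as multi-asset liquidation, in which the velocity $\xi$ of the state is controlled at a running cost between $\kappa|\xi|^q$ and $\Lambda|\xi|^q+\Lambda_0$. The costs are merely measurable, the terminal cost is nonnegative and may be infinite, and the diffusion coefficient may be degenerate and controlled. We prove an a priori H\"older estimate for the value function with an explicit exponent. The diffusion coefficient is assumed Lipschitz, but only its $\gamma$-H\"older seminorm enters, provided that $p=q/(q-1)>2-2\gamma$. In dimension at least two, neither the exponent nor this condition can be improved. If the state carries no noise and the terminal cost vanishes at the origin, we show that the gradient is locally integrable to a power larger than $p$, and in dimension one we find the exact range of powers. If, in addition, the running cost is continuous in the state and the control, the value function is a strong solution of the stochastic Hamilton--Jacobi--Bellman equation.
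\end{abstract}

{\bf AMS Subject Classification:} 93E20, 60H15, 35B65, 49L12, 91G80

{\bf Keywords:} stochastic HJB equation, degenerate backward SPDE, singular terminal value, portfolio liquidation, optimal H\"older exponent, higher integrability.

\section{Introduction}

Fix $T\in(0,\infty)$ and a filtered probability space $(\Omega,\sF,\{\sF_t\}_{0\le t\le T},\bP)$ with a complete, right-continuous filtration. It supports a finite-dimensional Brownian motion $W$ and a Poisson random measure $\pi$ of finite, possibly zero, intensity on a Borel set $\mathcal Z$. The filtration may be larger than the one generated by $W$ and $\pi$. We consider the problem of minimizing
\begin{equation}\label{cost}
J_t(x;\xi,\rho)=E\Big[\int_t^T\big(L_s(x_s,\xi_s)+g_s(\rho_s)\big)\,ds+G(x_T)\,\Big|\,\sF_t\Big]
\end{equation}
subject to the $\bR^d$-valued dynamics
\begin{equation}\label{state}
x_s=x-\int_t^s\xi_r\,dr+\int_t^s\sigma_r(x_r,\rho_r)\,dW_r-\int_t^s\!\!\int_{\mathcal Z}\Gamma(\rho_r,z)\,\pi(dz,dr).
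\end{equation}
Here $L_s(x,\xi)$ grows like $|\xi|^q$ for some $q>1$. A \emph{control} is a pair of predictable processes $(\xi,\rho)$, where $\int_t^T|\xi_s|^q\,ds<\infty$ a.s.\ and $\rho$ takes values in a Polish space. The \emph{value function} is
\begin{equation}\label{value}
V_t(x)=\essinf_{\xi,\rho}J_t(x;\xi,\rho).
\end{equation}

In portfolio liquidation, $x_s$ is a position in $d$ assets, $\xi$ is the vector of selling rates and $L$ is the cost of market impact. The control $\rho$ may describe dark pool orders, and $\sigma$ may describe random flows into the portfolio. The constraint $x_T=0$ corresponds to the \emph{singular terminal condition}
\begin{equation}\label{singular}
G(0)=0,\qquad G(x)=+\infty\quad\text{for }x\neq0 .
\end{equation}
Exogenous factors, such as prices or volume weighted average prices, enter through the dependence of the coefficients on $\omega$. If $W$ generates the filtration and $\Gamma=0$, then $V$ formally solves Peng's stochastic Hamilton--Jacobi--Bellman (HJB) equation \cite{Peng}, the degenerate backward stochastic partial differential equation (BSPDE)
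\begin{equation}\label{HJB}
-dV_t=\inf_{\xi,\rho}\Big\{\operatorname{tr}\Big(\tfrac12\sigma\sigma^*D^2V_t+\sigma D\Psi_t\Big)-\xi\cdot DV_t+L_t(x,\xi)+g_t(\rho)\Big\}dt-\Psi_t\,dW_t,\qquad V_T=G.
\end{equation}

For costs that are homogeneous in $(x,\xi)$, the variable $x$ can be factored out. This leads to backward equations with terminal value $+\infty$; see Ankirchner, Jeanblanc and Kruse \cite{AJK}, Graewe, Horst and Qiu \cite{GHQ}, and the recent papers \cite{AKPP,CDP,FRSX}. Horst, Qiu and Zhang \cite{HQZ} treated a degenerate factor process and isolated the main difficulty. A degenerate equation normally inherits its regularity from the terminal value and from the coefficients, whereas a singular terminal value has no regularity to pass on. They obtained a gradient estimate in the factor by using the quadratic structure, differentiable coefficients, and a ratio of the extreme impact coefficients that is close to one near $T$. The general theory of \eqref{HJB} likewise relies on regular data \cite{CSo,QiuV}, or on an independent noise that is nondegenerate \cite{LTY} or hypoelliptic \cite{QiuH}.

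This raises the question of how much regularity is left without homogeneity, smoothness of the costs, ellipticity, or information on the terminal value. In a direction that is not controlled there may be none, as the example in \cite[Remark 2.3]{HQZ} shows. We answer the question for the controlled state. The ratio $\Lambda/\kappa$ of the upper and lower impact coefficients need not be close to one; it determines the exponent of regularity. For instance, if $q=2$ and $\sigma$ is $\gamma$-H\"older with $\gamma>0$, the critical H\"older exponent of $V_t$ in dimension $d\ge2$ is
\[
\min\Big\{1-\sqrt{1-\kappa/\Lambda},\ 2\gamma\Big\}.
\]
For the liquidation of a single asset with $q=2$ and no noise in the position, the range of $\nu>2$ for which $DV$ is always locally in $L^\nu$ is exactly $\nu<1+(1-\kappa/\Lambda)^{-1/2}$.

The closest earlier results concern deterministic equations whose Hamiltonian grows like $|DV|^p$, $p=q/(q-1)$. H\"older estimates that do not depend on the smoothness of the Hamiltonian are due to Cardaliaguet \cite{Car} for first order equations. For degenerate second order equations with $p>2$ they are due to Cannarsa and Cardaliaguet \cite{CC} and to Cardaliaguet and Silvestre \cite{CSi}. See \cite{CSe} for forward equations with stochastic forcing, and \cite{CLP} for the exponent $(p-2)/(p-1)$ in stationary problems. In the deterministic first order case our H\"older exponent can essentially be read off from the reverse H\"older lemma of \cite{Car} and the counterexample of \cite{CC}, and we claim no novelty for it there. Cardaliaguet, Porretta and Tonon \cite{CPT} proved that $DV\in L^{p+\eps}_{loc}$, for some $\eps>0$, for deterministic first order equations. Some of these papers allow nonconvex Hamiltonians or unbounded sources, which we do not consider. We are not aware of any estimate of this kind for backward stochastic equations. Three of our results appear to be new for deterministic Bellman equations as well: the optimal exponent in the second order case, the range $2-2\gamma<p\le2$, and the optimal integrability of the gradient in dimension one.

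The deterministic proofs do not carry over. A comparison path cannot be aimed at a future point of an optimal path, because that point is not yet known. Moreover, $V$ has a martingale part over which one has no pointwise control, and this obstructs arguments based on oscillations in space-time cylinders. We use three devices instead.
\begin{itemize}
\item One trader follows the orders of another with a \emph{delay}, and catches up at a deadline. This is an adapted version of the classical inner variation, and it yields a monotonicity formula with the optimal exponent. The discrepancy caused by the noise is liquidated by a singular feedback, as in the coupling of \cite{Wang} and the Brownian bridges of \cite{CC}.
\item We compare $V$ with its Lipschitz envelopes, in the spirit of the Lipschitz truncation method \cite{Lewis}. The difference is nonnegative, and for that reason the martingale part does no harm.
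\item A second strategy catches up at a randomly chosen deadline that is measured in traded volume rather than in time. It bounds the maximal slope of $V$ by its gradient, even when $p\le d$.
\end{itemize}

Section 2 contains the assumptions and the main result. The H\"older estimate is proved in Section 3. In Section 4 we prove the gradient estimate and show that $V$ solves the BSPDE. Section 5 establishes the optimality of the exponents. An appendix collects the facts on dynamic programming that we use.

\section{Preliminaries and Main Result}

\subsection{Notation}

We write $E_t=E[\,\cdot\,|\sF_t]$, $a_+=\max\{a,0\}$ and $a\wedge b=\min\{a,b\}$. The closed ball with center $x$ and radius $r$ is $B_r(x)$, and $B_r=B_r(0)$. The spatial gradient is $D$, and matrices carry the Hilbert--Schmidt norm. Throughout, $q\in(1,\infty)$ and $p=q/(q-1)$. For $\eta>0$ and a vector or scalar $P$ we put
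\[
H_\eta(P)=\sup_\xi\{P\cdot\xi-\eta|\xi|^q\}=c_q\,\eta^{1-p}|P|^p .
\]
The first order Hamiltonian of the problem is $\cH_t(x,P)=\sup_\xi\{P\cdot\xi-L_t(x,\xi)\}$. For an $\sF_t$-measurable initial state $\chi$ we set $\cV_t(\chi)=\essinf J_t(\chi;\xi,\rho)$.

\subsection{Assumptions and main result}

All coefficients are jointly measurable: $L,g,\sigma$ are predictable in $(\omega,t)$ and Borel in the other variables, $G$ is $\sF_T\otimes\mathscr B(\bR^d)$-measurable, and $\Gamma$ is Borel.

\begin{ass}\
\begin{itemize}
\item[(H.1)] $g$ and $G$ take values in $[0,\infty]$. There are constants $0<\kappa<\Lambda$ and $\Lambda_0\ge0$ such that
\[
\kappa|\xi|^q\le L_t(x,\xi)\le\Lambda|\xi|^q+\Lambda_0 .
\]
\item[(H.2)] $\sigma_t(0,\rho)$ is bounded and $\sigma$ is uniformly Lipschitz in $x$. There are $\gamma\in[0,\frac12]$ and $\Lambda_1\ge 0$ such that
\[
|\sigma_t(x,\rho)-\sigma_t(y,\rho)|\le\Lambda_1|x-y|^\gamma .
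\]
\item[(H.3)] $\sigma=0$, $\Gamma=0$, $g=0$ and $G(0)=0$.
\end{itemize}
\end{ass}

The Lipschitz condition only serves to make \eqref{state} well posed, and its constant enters none of the estimates. For $\gamma=0$ the estimates depend on $\sigma$ through its oscillation alone. A bounded Lipschitz $\sigma$ satisfies (H.2) with $\gamma=\frac12$. Condition (H.3) is not needed for the H\"older estimate. It allows \eqref{singular}, all its penalizations, and arbitrary randomness in $L$ and $G$.

Define $\beta_1\in(0,1)$, $\beta_2\le 1$ and $\nu_*\in(p,\infty)$ by
\begin{equation}\label{exponents}
\beta_1\Big(\frac{q-\beta_1}{q-1}\Big)^{q-1}=\frac\kappa\Lambda,\qquad
\beta_2=\frac{p-2+2\gamma}{p-1},\qquad
\frac{\nu_*-p}{\nu_*}\Big(\frac{\nu_*}{\nu_*-1}\Big)^p=\Big(\frac\kappa\Lambda\Big)^{p-1}.
\end{equation}
The left-hand sides of the first and third equations increase strictly from $0$ to $1$ on $(0,1)$ and on $(p,\infty)$, respectively, so the roots are unique. The following statement combines Theorems \ref{thm-holder}, \ref{thm-grad}, \ref{thm-bspde} and \ref{thm-sharp}.

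\begin{thm}\label{thm-main}
Assume (H.1).
\begin{itemize}
\item[(i)] Assume (H.2) and $p>2-2\gamma$. Let $\beta=\beta_1\wedge\beta_2$ if $\beta_1\ne\beta_2$, and let $\beta$ be any number in $(0,\beta_1)$ if $\beta_1=\beta_2$. For $t<T$ put $S=1\wedge(T-t)$. Then $V_t$ has a version such that, a.s., for all $x,y\in\bR^d$,
\begin{equation}\label{holder}
V_t(y)\le V_t(x)+C\big(1+V_t(x)\big)^{1-\beta/q}\Big(\frac{|x-y|}{S^{1/p}}\Big)^{\beta}+C\Big(\frac{|x-y|}{S^{1/p}}\Big)^{q}.
\end{equation}
The constant $C$ depends only on $q,\kappa,\Lambda,\Lambda_0,\Lambda_1,\gamma,\beta$.

\item[(ii)] Assume (H.3). There is $\nu_0=\nu_0(d,q,\kappa,\Lambda)>p$ such that, for all $\nu\in(p,\nu_0)$, $t_1<T$ and $R>0$,
\begin{equation}\label{gradient}
E\int_0^{t_1}\!\!\int_{B_R}|DV_t(x)|^\nu\,dx\,dt\le C(d,q,\kappa,\Lambda,\Lambda_0,\nu,t_1,T,R).
\end{equation}
If $d=1$, one can take $\nu_0=\nu_*$.

\item[(iii)] Assume (H.3), and let $L$ be continuous in $(x,\xi)$. Then, for a.e.\ $x$, the process
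$V_t(x)-\int_0^t\cH_s(x,DV_s(x))\,ds$ is a martingale on $[0,T)$.

\item[(iv)] These exponents are optimal in the following sense, already for deterministic coefficients and the terminal condition \eqref{singular}. In every dimension, \eqref{holder} fails for $\beta>\beta_1$, and the integral in \eqref{gradient} can be infinite for $\nu=\nu_*$. If $d\ge2$, then \eqref{holder} fails for $\beta>\beta_2$. If $d\ge2$ and $p\le2-2\gamma$, no modulus of continuity can take its place.
\end{itemize}
\end{thm}

\begin{rmk}
If $W$ generates the filtration, (iii) and martingale representation give
\[
-dV_t(x)=-\cH_t(x,DV_t(x))\,dt-\Psi_t(x)\,dW_t,\qquad t<T,
\]
for a.e.\ $x$. Thus $V$ is a strong solution of \eqref{HJB} on $[0,T)$, although $L$ has no prescribed modulus of continuity. Under \eqref{singular}, Jensen's inequality and liquidation at a constant rate give
$\kappa|x|^q(T-t)^{1-q}\le V_t(x)\le\Lambda|x|^q(T-t)^{1-q}+\Lambda_0(T-t)$,
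so the singular terminal value is attained.
\end{rmk}

\begin{rmk}
The number $\nu_*$ is the sharp exponent in the one-dimensional Gehring lemma, found by D'Apuzzo and Sbordone \cite{DS}. For $d\ge2$ we only show that the optimal $\nu_0$ lies in $(p,\nu_*]$. We do not prove a gradient estimate for $\sigma\ne0$, and we make no uniqueness claim for the BSPDE.
\end{rmk}

\section{The H\"older estimate}

In this section we prove Theorem \ref{thm-main}(i) for random initial states. The passage to a continuous version is carried out in Proposition \ref{prop-dpp}(b).

\begin{thm}\label{thm-holder}
Under the hypotheses of Theorem \ref{thm-main}(i), let $\chi,\chi'$ be $\sF_t$-measurable and $\ell=|\chi-\chi'|$. Then a.s.
\[
\cV_t(\chi')\le\cV_t(\chi)+C\big(1+\cV_t(\chi)\big)^{1-\beta/q}\big(\ell S^{-1/p}\big)^\beta+C\big(\ell S^{-1/p}\big)^q .
\]
\end{thm}

We shift time so that $t=0$; the $\sigma$-algebra $\sF_0$ need not be trivial. Let $\theta,\theta_1,\theta_2$ be the images of $\beta,\beta_1,\beta_2$ under the increasing map $u\mapsto u(q-1)/(q-u)$. Put $\alpha=(q-1)/(q-\beta_1)\in(0,1)$ and $b=(1-\alpha)(q-1)$. From \eqref{exponents} we get
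\begin{equation}\label{identities}
\theta_1=\alpha-b,\qquad \frac\Lambda\kappa=\frac{\alpha^q}{\theta_1},\qquad
\theta_2=1-q+\frac q{2-2\gamma}\in(0,1],\qquad \frac{\theta}{\theta+q-1}=\frac\beta q .
\end{equation}
Fix a control $(\xi,\rho)$, and let $x$ be the corresponding state started at $\chi$. The first lemma shows how a second state can be made to meet $x$ at a given time.

\begin{lem}\label{lem-meet}
Let $s\in(0,S]$, and let $\tilde\xi$ be predictable with $\int_0^s|\tilde\xi|^q\,dr<\infty$ and $\int_0^s\tilde\xi\,dr=\int_0^s\xi\,dr$ a.s. There is a process $\zeta$ such that $(\tilde\xi+\zeta,\rho)$ is a control on $[0,s]$ whose state $x'$, started at $\chi'$, satisfies $x'_s=x_s$. Moreover, for all $\eps\in(0,1]$,
\[
E_0\int_0^s|\zeta|^q\,dr\le C\Big(\ell^qs^{1-q}+\eps^qE_0\int_0^s|\xi-\tilde\xi|^q\,dr+\eps^{-q}s^{\theta_2}\Big).
\]
\end{lem}

\begin{proof}
Write $h=s-r$ and $Y_r=\int_0^r(\xi-\tilde\xi)\,du$, so that $Y_0=Y_s=0$. For a constant $k$ to be chosen, let $N$ be the solution on $[0,s)$ of
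\[
dN_r=-\frac khN_r\,dr+\Sigma_r\,dW_r,\qquad \Sigma_r=\sigma_r(x_r+Y_r+N_r,\rho_r)-\sigma_r(x_r,\rho_r),\qquad N_0=\chi'-\chi .
\]
With $\zeta=kN/h$, the process $x'=x+Y+N$ is the state associated with $(\tilde\xi+\zeta,\rho)$.

Put $n=\eps^{-1}h^{1/(2-2\gamma)}$ and $\mathsf R=(|N|^2+\eps^2|Y|^2+n^2)^{1/2}$. Since $\gamma\le\frac12$, Young's inequality gives $h^{1/2}|v|^\gamma\le\eps|v|+n$ for all $v\in\bR^d$. Hence $|\Sigma|\le2\Lambda_1h^{-1/2}\mathsf R$. We apply It\^o's formula to $F=\mathsf R^qh^{1-q}$. Note that $n$ decreases in $r$, and that
\[
h^{1-q}\mathsf R^{q-2}\eps^2|Y||\dot Y|\le(\mathsf R/h)^q+\eps^q|\dot Y|^q .
\]
So the drift of $F$ is at most
\[
h^{-q}\big(C_1\mathsf R^q-kq\,\mathsf R^{q-2}|N|^2\big)+q\eps^q|\dot Y|^q,\qquad C_1=C_1(q,\Lambda_1).
\]
Choose $kq=2(C_1+1)$. If $|N|^2\ge\mathsf R^2/2$, the bracket is at most $-\mathsf R^q$. Otherwise $\mathsf R^2\le2(\eps^2|Y|^2+n^2)$. In both cases the drift is at most $-(\mathsf R/h)^q+I$, where
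\[
I=C\big(\eps^q|Y/h|^q+\eps^q|\dot Y|^q+(n/h)^q\big).
\]
Since $Y_s=0$ and $\theta_2>0$, Hardy's inequality shows that
\[
\int_0^sI\,dr\le C\eps^q\int_0^s|\xi-\tilde\xi|^q\,dr+C\eps^{-q}s^{\theta_2}<\infty\quad\text{a.s.}
\]
The process $F+\int_0^\cdot((\mathsf R/h)^q-I)\,dr$ is a local supermartingale. It is bounded below when stopped at the first time at which $\int_0^\cdot I\,dr$ reaches a given level. Therefore $F$ and $\int_0^\cdot(\mathsf R/h)^q\,dr$ are a.s.\ bounded on $[0,s)$. In particular $\int_0^s|\zeta|^q\,dr<\infty$, and $|N_r|^q\le F_rh^{q-1}\to0$ as $r\uparrow s$. Finally, Fatou's lemma gives $E_0\int_0^s(\mathsf R/h)^q\,dr\le F_0+E_0\int_0^sI\,dr$, and $F_0\le C(\ell^qs^{1-q}+\eps^{-q}s^{\theta_2})$.
\end{proof}

Let $J=J_0(\chi;\xi,\rho)$ and $\Delta=\cV_0(\chi')-J$. We work on the event $\{J<\infty,\ \Delta>0\}\in\sF_0$, and define
\[
e(s)=\int_0^sE_0|\xi_u|^q\,du,\qquad \Phi(s)=\int_0^s\big(1-(u/s)^b\big)\,de(u).
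\]
Then $0\le\Phi\le e\le J/\kappa$, the function $\Phi$ is continuously differentiable on $(0,S]$, and
\begin{equation}\label{Phi}
s\Phi'(s)=b\big(e(s)-\Phi(s)\big).
\end{equation}
The next lemma is a monotonicity formula for $s^{-\theta_1}\Phi(s)$, up to error terms.

\begin{lem}\label{lem-mono}
There are constants $c,C_2,C>0$ such that a.s.\ on this event, for all $s\in(0,S]$ and $\eps\in(0,1]$,
\begin{equation}\label{mono}
s\Phi'(s)\ge(\theta_1-C_2\eps)\Phi(s)+c\Delta-C\eps^{-2q}\big(\ell^qs^{1-q}+s^{\theta_2}\big).
\end{equation}
\end{lem}

\begin{proof}
Let $\tau(r)=s(r/s)^{1/\alpha}$ and $\tilde\xi_r=\tau'(r)\xi_{\tau(r)}$. This process is predictable because $\tau(r)\le r$, and it has the same integral as $\xi$ over $[0,s]$. The substitution $u=\tau(r)$ gives
\[
f(s):=E_0\int_0^s|\tilde\xi|^q\,dr=\alpha^{1-q}\int_0^s(u/s)^b\,de(u)=\alpha^{1-q}\big(e(s)-\Phi(s)\big).
\]
Starting from $\chi'$, use the control of Lemma \ref{lem-meet} on $[0,s]$ and $(\xi,\rho)$ afterwards. The two states agree on $[s,T]$. Hence all costs agree, including the terminal cost, except for the integral of $L$ over $[0,s]$. By (H.1),
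\[
\Delta\le\Lambda E_0\int_0^s|\tilde\xi+\zeta|^q\,dr+\Lambda_0s-\kappa e(s).
\]
We use $|u+v|^q\le(1+\eps)|u|^q+C\eps^{1-q}|v|^q$, Lemma \ref{lem-meet}, $f\le Ce$ and $s\le s^{\theta_2}$. This yields
\[
\Delta\le\Lambda f(s)-\kappa e(s)+C\eps\,e(s)+C\eps^{-2q}\big(\ell^qs^{1-q}+s^{\theta_2}\big).
\]
By \eqref{identities} and \eqref{Phi},
\[
\Lambda f-\kappa e=\frac\kappa{\theta_1}\big(\alpha(e-\Phi)-\theta_1e\big)=\frac\kappa{\theta_1}\big(s\Phi'-\theta_1\Phi\big),\qquad e=\Phi+\frac{s\Phi'}b .
\]
Inserting these identities and dividing by the coefficient of $s\Phi'$ gives \eqref{mono} for rational $s$ and $\eps$. The general case follows by continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-holder}]
We claim that, for all $s_0\in(0,S/2]$,
\begin{equation}\label{claim}
\Delta\le C(s_0/S)^{\theta}(1+J)+C\ell^qs_0^{1-q}.
\end{equation}

Suppose first that $\theta<\theta_1$. Fix $\eps$ such that $\theta'=\theta_1-C_2\eps>\theta$. Multiply \eqref{mono} by $s^{-\theta'-1}$, use $s^{\theta_2}\le s^\theta$, and integrate over $[s_0,S]$. We obtain
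\[
\Delta s_0^{-\theta'}\le CS^{-\theta'}\Phi(S)+Cs_0^{-\theta'}\big(\ell^qs_0^{1-q}+s_0^\theta\big),
\]
which implies \eqref{claim}.

Otherwise $\theta=\theta_1<\theta_2$. Take $\delta>0$ with $2q\delta<(\theta_2-\theta_1)\wedge(q-1)$, and use \eqref{mono} with $\eps(s)=\max\{s_0/s,s\}^\delta$. On $[s_0,S]$ the error term is at most $C(\ell^qs_0^{1-q}+s^{\theta_2-2q\delta})$. Since $\int_{s_0}^S\eps(s)\,ds/s\le2/\delta$, the integrating factor
\[
s^{-\theta_1}\exp\Big(C_2\int_{s_0}^s\eps(u)\,\frac{du}u\Big)
\]
is comparable with $s^{-\theta_1}$. Integration gives $\Delta s_0^{-\theta_1}\le C\big(S^{-\theta_1}\Phi(S)+\ell^qs_0^{1-q-\theta_1}+1\big)$, and \eqref{claim} follows again.

We may assume $\ell>0$. Put $\mathsf d=\ell^qS^{1-q}=(\ell S^{-1/p})^q$, and choose
\[
\frac{s_0}S=\frac12\min\Big\{1,\Big(\frac{\mathsf d}{1+J}\Big)^{1/(\theta+q-1)}\Big\}.
\]
By \eqref{identities} and \eqref{claim}, $\cV_0(\chi')\le J+C(1+J)^{1-\beta/q}\mathsf d^{\beta/q}+C\mathsf d$. This inequality is trivial outside the event on which we worked. It remains to let $J$ decrease to $\cV_0(\chi)$ along a sequence of controls, which is possible by Proposition \ref{prop-dpp}(a).
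\end{proof}

\section{The gradient estimate and the BSPDE}

In this section we assume (H.1) and (H.3). We use the progressively measurable version of $V$ and the dynamic programming principle \eqref{dpp} from Proposition \ref{prop-dpp}.

\begin{thm}\label{thm-grad}
For a.e.\ $(\omega,t)$ we have $V_t\in W^{1,p}_{loc}(\bR^d)$. There is $\nu_0=\nu_0(d,q,\kappa,\Lambda)>p$ such that \eqref{gradient} holds for $p<\nu<\nu_0$. If $d=1$, it holds for $p<\nu<\nu_*$.
\end{thm}

Fix $t_1<T$ and $R>0$. Let $t_2=(t_1+T)/2$, and put
\[
\phi(t,x)=\min\{1,(t_2-t)_+,(R+1-|x|)_+\},\qquad \av f=E\int_0^{t_2}\!\!\int_{\bR^d}f\,dx\,dt .
\]
Constants $c,C$ now depend only on $d,q,\kappa,\Lambda$. Constants $C'$ may depend on all the parameters in \eqref{gradient} and on auxiliary exponents and tolerances. They never depend on the levels $\lambda,n,\delta$ used below. Liquidation at a constant rate shows that, for a constant $A$ of the second kind,
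\begin{equation}\label{bound}
0\le V_t(y)\le A(1+|y-x|^q)\qquad\text{for }t\le (t_2+T)/2,\ x\in B_{R+1},\ y\in\bR^d .
\end{equation}
We use the maximal slopes
\[
m_t(x)=\sup_{y\ne x}\frac{(V_t(x)-V_t(y))_+}{|x-y|},\qquad
M^\delta_t(x)=\sup_{\delta\le r\le1}\frac1r\osc_{B_r(x)}V_t,\qquad M=\lim_{\delta\downarrow0}M^\delta .
\]
By \eqref{bound}, $m\le\max\{M,A\}$ where $\phi>0$. Finally, let $K=(\Lambda/\kappa)^{p-1}$.

\begin{lem}\label{lem-trunc}
We have $V_t\in W^{1,p}_{loc}$ for a.e.\ $(\omega,t)$, $\av{\phi|DV|^p}\le C'$, and $|DV|\le m$ a.e. For $j\ge2$ and $\lambda>0$,
\begin{equation}\label{trunc}
\av{\phi^j|DV|^p1_{\{m>\lambda\}}}\le K\lambda^p\av{\phi^j1_{\{m>\lambda\}}}+C'\av{\phi^{j-1}1_{\{m>\lambda\}}}.
\end{equation}
\end{lem}

\begin{proof}
For $h>0$ let
\[
Q_h(t,x)=\sup_{v\in\bR^d}\Big\{\frac{V_t(x+hv)-V_t(x)}h-\Lambda|v|^q\Big\}\ge0 .
\]
The supremum may be restricted to rational $v$. In \eqref{dpp}, move from $x+hv$ to $x$ at a constant rate. This gives
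\begin{equation}\label{lowerdrift}
E_tV_{t+h}(x)-V_t(x)\ge h\big(Q_h(t,x)-\Lambda_0\big).
\end{equation}
Hence $E\int_0^{t_2}Q_h(t,x)\,dt\le C'$ for $x\in B_{R+1}$ and small $h$. Let $h\downarrow0$ along a sequence. For every smooth vector field $v$ with compact support in the interior of $B_{R+1}$, a change of variables gives
\[
\liminf_h\int_{B_{R+1}}Q_h\,dx\ge-\int V_t\operatorname{div}v\,dx-\Lambda\int|v|^q\,dx .
\]
By Fatou's lemma and duality, $DV_t\in L^p(B_{R+1})$ for a.e.\ $(\omega,t)$ with $t\le t_2$, and $\av{\phi|DV|^p}\le C'$. Here $R$ and $t_1$ are arbitrary. At a.e.\ point, a continuous Sobolev function has the classical derivative $v\cdot DV$ in every rational direction $v$. Therefore $|DV|\le m$ and $\liminf_hQ_h\ge H_\Lambda(DV)$ a.e.

Now consider the Lipschitz envelope $V^\lambda_t(x)=\inf_y\{V_t(y)+\lambda|x-y|\}$. Along any path with $x_t=y$,
\[
\int_t^{t+h}\!\!L\,ds+V_{t+h}(x_{t+h})+\lambda|x-y|
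\ge\int_t^{t+h}\!\!\big(\kappa|\xi|^q-\lambda|\xi|\big)ds+V^\lambda_{t+h}(x)\ge V_{t+h}^\lambda(x)-hH_\kappa(\lambda).
\]
Applying \eqref{dpp} for all rational $y$, we find
\begin{equation}\label{upperdrift}
E_tV^\lambda_{t+h}(x)-V^\lambda_t(x)\le hH_\kappa(\lambda).
\end{equation}
For $x\in B_{R+1}$ let $Z_t=V_t(x)-V^\lambda_t(x)$. Then $0\le Z_t\le A$ and $\{Z_t>0\}=\{m_t(x)>\lambda\}$. We use \eqref{lowerdrift} and \eqref{upperdrift} on this event, and $Z_{t+h}\ge0$ on its complement. This gives
\[
E_tZ_{t+h}-Z_t\ge h\,1_{\{m>\lambda\}}\big(Q_h-\Lambda_0-H_\kappa(\lambda)\big).
\]
On the other hand, since $Z\ge0$ and $\phi$ is $1$-Lipschitz in $t$,
\[
\limsup_{h\downarrow0}\frac1h\int_0^{t_2}\phi^jE[Z_{t+h}-Z_t]\,dt\le j\int_0^{t_2}\phi^{j-1}EZ_t\,dt\le jA\,E\int_0^{t_2}\phi^{j-1}1_{\{m>\lambda\}}\,dt.
\]
Fatou's lemma and integration in $x$ yield \eqref{trunc}, because $H_\kappa=KH_\Lambda$.
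\end{proof}

To make use of \eqref{trunc} we must bound $m$ in terms of $DV$. When $p\le d$, this is impossible for general Sobolev functions, which may have narrow spikes. The next lemma rules such spikes out. It is essential that the exponent $p_1$ in it is smaller than $p$.

\begin{lem}\label{lem-volume}
There are $b\in(0,1)$ and $p_1\in(1,p)$, depending only on $q,\kappa,\Lambda$, and constants $h_0>0$, $\mu_0\ge1$ of the same kind as $C'$, with the following property. Let $x\in B_{R+1}$, $\delta\le r\le1$, $0<h\le h_0$ and $t+h\le t_2$, and suppose that $\mu:=(r/h)^{q-1}\ge\mu_0$. Then, for $y,y'\in B_r(x)$ with $0<|y-y'|\le r$,
\[
V_t(y')-V_t(y)\le Cr\Big(\frac{|y-y'|}r\Big)^b\Big(\mu+\mu^{1-p_1}E_t\big[M^\delta_{t+h}(x)^{p_1}\big]\Big)\quad\text{a.s.}
\]
\end{lem}

\begin{proof}
Shift time so that $t=0$. Let $\xi$ be a control with $E_0\int_0^h|\xi|^q\,ds<\infty$, and let $x_s$ be its state started at $y$. Put $v=r/h$, and choose $\mu_0$ so large that $\kappa v^q\ge\Lambda_0$. We use the clock
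\[
\ell_s=\ell_0+\int_0^s(|\xi_u|+v)\,du,\qquad\ell_0=|y-y'| .
\]
For $a\ge\ell_0$ let $\tau_a$ be the time at which $\ell$ reaches $a$. Define an adapted path by
\[
x^a_s=y'\quad\text{for }s\le\tau_a,\qquad x^a_s=x_s+(2-\ell_s/a)_+\,(y'-x_{\tau_a})\quad\text{for }s\ge\tau_a .
\]
This path rests while $\ell<a$. It has speed at most $2\dot\ell$ while $a<\ell<2a$, because $|y'-x_{\tau_a}|\le a$. It coincides with $x_s$ once $\ell\ge2a$. Since $\ell_h\ge r$, both $x_h$ and $x_h^a$ lie in $B_{3\ell_h}(x)$.

Let $O$ be the oscillation of $V_h$ on that ball, and put $\Delta=V_0(y')-E_0[\int_0^hL_s(x_s,\xi_s)\,ds+V_h(x_h)]$. By \eqref{dpp},
\[
\Delta\le E_0\Big[\int_0^h\Big(2^q\Lambda\dot\ell^q1_{\{a<\ell<2a\}}+(\Lambda_0-\kappa|\xi|^q)1_{\{\ell<2a\}}\Big)ds+O\,1_{\{\ell_h<2a\}}\Big].
\]
We average over $a$, using the probability measure on $[\ell_0,\infty)$ that gives mass $(\ell_0/u)^b$ to $(u,\infty)$. The set $\{a:\ell_s<2a\}$ has mass
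\[
w_s=1\wedge(2\ell_0/\ell_s)^b,
\]
and the set $\{a:a<\ell_s<2a\}$ has mass at most $(1-2^{-b})w_s$. Choose $b\in(0,1)$ such that $2^q\Lambda(1-2^{-b})\le2^{-q}\kappa$. Since $|\xi|^q\ge2^{1-q}\dot\ell^q-v^q$, we obtain
\[
\Delta\le E_0\Big[\int_0^hw_s\big(2\kappa v^q-2^{-q}\kappa\dot\ell_s^q\big)\,ds+w_hO\Big].
\]

We estimate the three terms. From $\ell_s\ge vs$ we get $v^q\int_0^hw_s\,ds\le Cr\mu(\ell_0/r)^b$. Next, $w$ decreases and $\ell_h\ge2\ell_0$, so Jensen's inequality gives $\int_0^hw_s\dot\ell_s^q\,ds\ge w_h(\ell_h/2)^qh^{1-q}$. Finally, by \eqref{bound}, $O\le3\ell_hM^\delta_h(x)+2A(3\ell_h)^q$. If $h_0$ is small, it follows that
\[
\Delta\le Cr\mu(\ell_0/r)^b+E_0\Big[w_h\big(3\ell_hM_h^\delta(x)-c\,\ell_h^qh^{1-q}\big)_+\Big].
\]
The positive part vanishes unless $\ell_h\le ChM_h^\delta(x)^{p-1}$. Set $p_1=1+(p-1)(1-b)$. Since $h=r\mu^{1-p}$, the expression under $E_0$ is at most
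\[
C\ell_0^bh^{1-b}M^\delta_h(x)^{p_1}=Cr(\ell_0/r)^b\mu^{1-p_1}M^\delta_h(x)^{p_1}.
\]
This bound does not depend on $\xi$. Optimizing over $\xi$ in \eqref{dpp} completes the proof.
\end{proof}

\begin{lem}\label{lem-max}
There is $C_*=C_*(d,q,\kappa,\Lambda)$ such that, for all $\nu\in[p,p+1]$ and $n\ge1$,
\[
\av{\phi^{p+2}(M\wedge n)^\nu}\le C_*\av{\phi^{p+2}|DV|^p(|DV|\wedge n)^{\nu-p}}+C' .
\]
\end{lem}

\begin{proof}
Fix $\lambda\ge1$, a rational $\delta\in(0,1)$, and a number $\eps\in(0,1)$ to be chosen. Where $\phi=\phi(t,x)>0$, define $N\ge0$ by
\[
N^{p_1}=E_t\sup_{0<h\le\phi/2}\frac1h\int_t^{t+h}\big(M^\delta_u(x)-\lambda\big)_+^{p_1}du .
\]
Average Lemma \ref{lem-volume} over $h\in[h_1/2,h_1]$, where $h_1=r\mu^{1-p}$. For $\mu\ge\mu_0$, $h_1\le h_0\wedge(\phi/2)$, $\eta\in(0,1)$, and $y,y'\in B_r(x)$ with $|y-y'|\le\eta r$, we get
\begin{equation}\label{averaged}
|V_t(y')-V_t(y)|\le Cr\eta^b\big(\mu+\mu^{1-p_1}(\lambda+N)^{p_1}\big).
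\end{equation}
For fixed $(t,x)$, both sides are continuous in the remaining parameters. So \eqref{averaged} holds a.s.\ for all of them at once.

Suppose that $\phi M^\delta\ge\lambda_0$ at $(\omega,t,x)$, where $\lambda_0$ is a large constant of the kind $C'$. Let $r$ attain the supremum defining $M^\delta$. Then $r\le2A/M^\delta\le2A\phi/\lambda_0$. For large $\lambda_0$ we therefore have $r\le\phi/2$, and $\mu=M^\delta$ is allowed in \eqref{averaged}.

Let $a$ be the mean of $|DV_t|$ over $B_r(x)$. For $y\in B_r(x)$, the set $B_{\eta r}(y)\cap B_r(x)$ has measure at least $c(\eta r)^d$. By Poincar\'e's inequality, the means of $V_t$ over this set and over $B_r(x)$ differ by at most $C\eta^{-d}ra$. Together with \eqref{averaged}, this gives
\[
M^\delta\le C\eta^{-d}a+C\eta^b\big(M^\delta+(M^\delta)^{1-p_1}(\lambda+N)^{p_1}\big).
\]
Choose $\eta$ with $C\eta^b(1+\eps^{-p_1})\le\frac12$. Then either $M^\delta\le\eps(\lambda+N)$ or $M^\delta\le C_\eps a$. In both cases
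\[
(M^\delta-\lambda)_+\le(C_\eps a-\lambda)_++\eps N .
\]

Let $p_2=(p_1+p)/2$, $k=(p+2)/p_2$ and $f=\phi^k(M^\delta-\lambda)_+$. We have $\phi(t,x)\le2\phi(t,y)$ for $y\in B_r(x)$, and $\phi(t,x)\le2\phi(u,x)$ for $t\le u\le t+\phi/2$. At points where $\phi M^\delta<\lambda_0$, we have $f\le\lambda_0^k\lambda^{1-k}$. Let $\mathcal M_x$ and $\mathcal M_t$ be the Hardy--Littlewood maximal operators in space and in time. We have shown that, a.e.,
\[
f\le2^k\mathcal M_x\big[\phi^k(C_\eps|DV|-\lambda)_+\big]+C\eps\big(E_t\mathcal M_t[f^{p_1}]\big)^{1/p_1}+C'\lambda^{1-k}1_{\{\phi>0\}} .
\]
Take norms in $L^{p_2}(d\bP\,dt\,dx)$. The function $f$ is bounded and has bounded support, so its norm is finite. Since $p_2>p_1$, the norm of the middle term is at most $C\eps$ times that of $f$. We absorb it by fixing $\eps=\eps(d,q,\kappa,\Lambda)$ small. Letting $\delta\downarrow0$, we obtain
\[
\lambda^{p_2}\av{\phi^{p+2}1_{\{M>2\lambda\}}}\le C\av{\phi^{p+2}|DV|^{p_2}1_{\{C|DV|>\lambda\}}}+C'\lambda^{p_2-p-2}.
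\]
Multiply by $\lambda^{\nu-p_2-1}$ and integrate over $(1,n)$. The assertion follows, because $\nu-p_2\ge p-p_2>0$ and $|DV|^{p_2}(|DV|\wedge n)^{\nu-p_2}\le|DV|^p(|DV|\wedge n)^{\nu-p}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-grad}]
Let $\nu>p$ and $j>\max\{\nu,2\}$. Put $m_n=m\wedge n$ and
\[
I_n=\av{\phi^jm_n^\nu}<\infty,\qquad I_n'=\av{\phi^j|DV|^pm_n^{\nu-p}}.
\]
Since $|DV|\le m$, it suffices to bound $I_n$ uniformly in $n$. Multiply \eqref{trunc} by $(\nu-p)\lambda^{\nu-p-1}$ and integrate over $(0,n)$. Then apply Young's inequality to $\phi^{j-1}m_n^{\nu-p}$. For every $\eps>0$ this gives
\begin{equation}\label{first}
I_n'\le\Big(K\frac{\nu-p}\nu+\eps\Big)I_n+C' .
\end{equation}
If $\nu\le p+1$ and $j=p+2$, Lemma \ref{lem-max} gives $I_n\le C_*I_n'+C'$. Hence $I_n\le C'$ as soon as $C_*K(\nu-p)/\nu<1$. This proves the theorem for general $d$.

For $d=1$ we replace Lemma \ref{lem-max} by a form of the rising sun lemma. Fix $(\omega,t)$, and consider the open set $\{m>\lambda\}=\{V>V^\lambda\}$. For $x\in B_{R+2}$, a minimizer $y$ in the definition of $V^\lambda(x)$ lies outside this set and satisfies $|x-y|\le2A/\lambda$. Thus, for $\lambda\ge\lambda_1:=1+8A$, each component $(a_1,a_2)$ that meets $B_{R+1}$ has length at most $4A/\lambda$. On such a component,
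\[
V^\lambda(x)=\min\{V(a_1)+\lambda(x-a_1),\,V(a_2)+\lambda(a_2-x)\}.
\]
The two affine functions agree at some $x_0\in[a_1,a_2]$, and $V(x_0)\ge V^\lambda(x_0)$. Therefore
\[
\int_{a_1}^{a_2}|DV|\,dx\ge2V(x_0)-V(a_1)-V(a_2)\ge\lambda(a_2-a_1).
\]
The oscillation of $\phi^j$ on the component is at most $C'\lambda^{-1}(\phi(t,x)+\lambda^{-1})^{j-1}$, for each of its points $x$.Summing over the components and integrating, we get
\[
\lambda\av{\phi^j1_{\{m>\lambda\}}}\le\av{\phi^j|DV|1_{\{m>\lambda\}}}+C'\av{\phi^{j-1}1_{\{m>\lambda\}}}+C'\lambda^{1-j}.
\]
Multiply by $\nu\lambda^{\nu-2}$ and integrate over $(\lambda_1,n)$. By the inequalities of Young and H\"older,
\[
(1-\eps)I_n\le\frac\nu{\nu-1}\av{\phi^j|DV|m_n^{\nu-1}}+C'\le\frac\nu{\nu-1}(I_n')^{1/p}I_n^{1/q}+C' .
\]
Together with \eqref{first}, this bounds $I_n$ whenever $K\frac{\nu-p}\nu\big(\frac\nu{\nu-1}\big)^p<1$, that is, whenever $\nu<\nu_*$.
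\end{proof}

The bound on the maximal slope also identifies the drift of $V$.

\begin{thm}\label{thm-bspde}
If $L$ is continuous in $(x,\xi)$, then, for a.e.\ $x$, the process $V_t(x)-\int_0^t\cH_s(x,DV_s(x))\,ds$ is a martingale on $[0,T)$.
\end{thm}

\begin{proof}
By Lemmas \ref{lem-trunc} and \ref{lem-max}, $E[M^p]$ is locally integrable on $[0,T)\times\bR^d$. By Stepanov's theorem, $V_u$ is differentiable at almost every point at which $M_u<\infty$. We may therefore fix $x$ such that $EM_u(x)^p$ is locally integrable in $u$, and such that $V_u$ has the classical gradient $DV_u(x)$ at $x$ for a.e.\ $(\omega,u)$. Let $t<T$, $B\in\sF_t$, and $F(u)=E[1_BV_u(x)]$ for $u\in[t,T)$. It suffices to show that $F$ is continuous and has the distributional derivative $E[1_B\cH_u(x,DV_u(x))]$.

For each $\omega$ define
\[
U_h(u)=\frac1h\sup_\xi\Big\{V_u(x)-V_u(x_u)-\int_{u-h}^uL_r(x_r,\xi_r)\,dr\Big\},
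\]
where $\xi$ runs through $L^q(u-h,u)$ and $x_{u-h}=x$. By continuity the supremum may be taken over a countable set. We have $-\Lambda_0\le U_h(u)\le H_\kappa(m_u(x))$, and \eqref{dpp} gives
\[
-\Lambda_0h\le F(u)-F(u-h)\le hE[1_BU_h(u)] .
\]
By \eqref{holder} and \eqref{bound}, $hU_h(u)\to0$ as $h\downarrow0$, uniformly in $\omega$ and locally uniformly in $u$. So $F$ is continuous.

Only paths with $\int|\xi|\,dr\le C'h(1+m_u(x)^{p-1})$ matter in the supremum. Hence, for a.e.\ $(\omega,u)$ and every $\delta>0$, differentiability gives
\[
U_h(u)\le\frac1h\int_{u-h}^u\sup_{y\in B_\delta(x)}\cH_r(y,DV_u(x))\,dr+o(1).
\]
Apply Lebesgue's differentiation theorem to the suprema of $\cH_r$ over the balls of $\bR^{2d}$ with rational center and radius. Since $\cH_u$ is continuous, we find $\limsup_hU_h(u)\le\cH_u(x,DV_u(x))$ a.e. Fatou's lemma now gives $F'\le E[1_B\cH_u(x,DV_u(x))]$.

Conversely, let $v_u$ be a progressively measurable process with finitely many rational values. By \eqref{dpp},
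\[
F(u+h)-F(u)\ge E\Big[1_B\Big(V_u(x+hv_u)-V_u(x)-\int_u^{u+h}L_r\big(x+(u+h-r)v_u,v_u\big)\,dr\Big)\Big].
\]
After division by $h$, the integrand is dominated by a multiple of $1+M_u(x)$. Using Lebesgue's theorem as before, we get $F'\ge E[1_B(v_u\cdot DV_u(x)-L_u(x,v_u))]$. Choose $v_u$ to maximize the last expression among the first $n$ rational vectors, and let $n\to\infty$.
\end{proof}

\section{Optimality of the exponents}

All examples in this section have deterministic coefficients, $T=1$, $\Gamma=0$, $g=0$, $\Lambda_0=0$, and the terminal condition \eqref{singular}. Our lower bounds on the cost hold path by path, so the filtration is irrelevant. We write $e_1$ for the first unit vector.

\begin{thm}\label{thm-sharp}\
\begin{itemize}
\item[(a)] Let $d\ge1$ and $\beta'\in(\beta_1,1)$. There is a problem satisfying (H.1) and (H.3) such that $V_0((1+\ell)e_1)-V_0(e_1)\ge c\ell^{\beta'}$ for some $c>0$ and all $\ell>0$.
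\item[(b)] Let $d\ge2$, $\gamma\in[0,\frac12]$ and $\Lambda_1>0$. There is a family of problems satisfying (H.1) and (H.2), with value functions $V^\eps$, such that $V^\eps_0(0)=0$ and the following holds for all $\ell>0$. If $p>2-2\gamma$, then $\sup_\eps V_0^\eps(\ell e_1)\ge c\ell^{\beta_2}$. If $p\le2-2\gamma$, then $\sup_\eps V_0^\eps(\ell e_1)=\infty$.
\item[(c)] Let $d\ge1$. There is a problem satisfying (H.1) and (H.3) such that $\int_0^{1/2}\int_{B_2}|DV|^{\nu_*}\,dx\,dt=\infty$.
\end{itemize}
\end{thm}

\begin{proof}
(a) We adapt the example of \cite{CC}. Put $\alpha=(q-1)/(q-\beta')$, $\theta=\alpha\beta'=1-q+q\alpha$ and $\Lambda'=\kappa\alpha^q/\theta$. Then $\Lambda'<\Lambda$, because $\beta'>\beta_1$. Let $\bar x_t=(1-t^\alpha)e_1$. Set $L_t(x,\xi)=\kappa|\xi|^q$ if $x=\bar x_t$, and $L_t(x,\xi)=\Lambda|\xi|^q$ otherwise. We claim that
\begin{equation}\label{quasi}
\kappa\int_u^s|\dot{\bar x}|^q\,dr\le\Lambda'\,|\bar x_s-\bar x_u|^q(s-u)^{1-q},\qquad0\le u<s\le1 .
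\end{equation}
For $u=0$ both sides equal $\Lambda's^\theta$. For $u>0$, let $w_0$ and $w$ be the multiples of $r^{\alpha-1}$ and of $(u+r(s-u))^{\alpha-1}$ that have mean one on $(0,1)$. Both $w$ and $w_0/w$ decrease. So $w_0-w$ changes sign once, from positive to negative, and
\[
\int_0^1(w_0^q-w^q)\,dr\ge q\int_0^1w^{q-1}(w_0-w)\,dr\ge0 .
\]
This is \eqref{quasi}.

A path of finite cost from $(1+\ell)e_1$ first meets $\bar x$ at some time $s\in(0,1]$. By \eqref{quasi} and Jensen's inequality, no later excursion from $\bar x$ is cheaper than following $\bar x$. On the contact set the two velocities agree a.e. Thus the cost of the path exceeds that of $\bar x$ by at least
\[
\Lambda(\ell+s^\alpha)^qs^{1-q}-\Lambda's^\theta\ge\Lambda\ell^qs^{1-q}+(\Lambda-\Lambda')s^\theta\ge c\ell^{\beta'} .
\]

(b) Let $L=\kappa|\xi|^q$ and $r=|(x^1,x^2)|$. For a scalar Brownian motion take
\[
\sigma^\eps(x)=c_0(r^2+\eps^2)^{(\gamma-1)/2}(-x^2,x^1,0,\dots,0).
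\]
This field is Lipschitz, and it satisfies $|\sigma^\eps|\le c_0r^\gamma$ and $|D\sigma^\eps|\le Cc_0r^{\gamma-1}$. So (H.2) holds uniformly in $\eps$ if $c_0$ is small. Clearly $V_0^\eps(0)=0$.

The noise is tangential. By It\^o's formula, $r$ is absolutely continuous along the state as long as it is positive, and $\dot r\ge|\sigma^\eps|^2/(2r)-|\xi|$. Define $\psi_\eps(r)>0$ by $H_\kappa(\psi_\eps)=\psi_\eps|\sigma^\eps|^2/(2r)$, that is,
\[
\psi_\eps(r)=c\big(r(r^2+\eps^2)^{\gamma-1}\big)^{1/(p-1)}.
\]
Then $-\psi_\eps(r)\dot r\le\psi_\eps|\xi|-H_\kappa(\psi_\eps)\le\kappa|\xi|^q$. On a path of finite cost, $r$ must reach zero. Hence $V_0^\eps(\ell e_1)\ge\int_0^\ell\psi_\eps\,dr$, and this integral increases to $c\int_0^\ell r^{\beta_2-1}dr$ as $\eps\downarrow0$.

(c) We use a staircase laminate, a device introduced by Faraco \cite{Far} for elliptic equations. Write $\nabla=(\partial_t,D)$, and consider the open set
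\[
\mathcal K=\{(\tau,P)\in\bR\times\bR^d:\ H_\Lambda(P)<\tau<H_\kappa(P)\}.
\]

\emph{Splitting.} Suppose that $\nabla u$ equals $F=(1-a)F_-+aF_+$ on a bounded open set $U$, where $a\in(0,1)$ and the whole segment $[F_-,F_+]$ lies in $\mathcal K$. Add to $u$ the function
\[
k^{-1}\varphi(t,x)\,f\big(k(F_+-F_-)\cdot(t,x)\big).
\]
Here $\varphi\in C_c^\infty(U;[0,1])$ equals one on most of $U$. The function $f$ is smooth and periodic, with $f'\in[-a,1-a]$ and with $f'\in\{-a,1-a\}$ on most of a period. For large $k$ the new gradient stays in $\mathcal K$. It equals $F_-$ and $F_+$ on open sets whose measures are as close as we wish to $(1-a)|U|$ and $a|U|$.

\emph{The staircase.} Suppose that $\nabla u=(\tau,P)\in\mathcal K$ on $U$. We claim that finitely many splittings make $\int_U|Du|^{\nu_*}$ arbitrarily large. Take $\kappa<\kappa'<\Lambda'<\Lambda$, with $\kappa'$ close to $\kappa$ and $\Lambda'$ close to $\Lambda$. For $b>1$ put
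\[
F_i=(H_{\kappa'}(b^iP),b^iP),\qquad i=0,1,\dots
\]
One splitting in the $\tau$-direction produces the gradient $F_0$ on a set of measure at least $c|U|$, with $c>0$ independent of $\kappa'$.

The line through $F_{i+1}$ and $F_i$, continued beyond $F_i$, meets the graph of $H_{\Lambda'}$ at a point $F_i'=(H_{\Lambda'}(\alpha b^iP),\alpha b^iP)$. By homogeneity, $\alpha\in(0,1)$ does not depend on $i$. By convexity, the segment $[F_i',F_{i+1}]$ lies on or above the graph of $H_{\Lambda'}$, and on or below that of $b^pH_{\kappa'}$. It is therefore contained in $\mathcal K$ when $b$ is close to one. We split
\[
F_i=\frac{b-1}{b-\alpha}F_i'+\frac{1-\alpha}{b-\alpha}F_{i+1}
\]
successively, for all $i$ with $b^i\le Y$. The sets on which the gradient equals some $F_i'$ then contribute to $\int_U|Du|^{\nu_*}$ at least
\[
\frac c2|U|\sum_{b^i\le Y}\Big(\frac{1-\alpha}{b-\alpha}\Big)^i\frac{b-1}{b-\alpha}\,\big(\alpha b^i|P|\big)^{\nu_*}.
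\]
As $b\downarrow1$, the line becomes a tangent, and $\alpha$ tends to the root in $(0,1)$ of $1+p(\alpha-1)=(\kappa'/\Lambda')^{p-1}\alpha^p$. This root is $1-1/\nu'$, where $\nu'$ is defined like $\nu_*$ with $(\kappa',\Lambda')$ in place of $(\kappa,\Lambda)$. The sum therefore tends to
\[
\nu'\big((1-1/\nu')|P|\big)^{\nu_*}\int_1^Yy^{\nu_*-\nu'-1}\,dy .
\]
This is arbitrarily large if $Y$ is large and $\nu'$ is close to $\nu_*$, which proves the claim.

\emph{The control problem.} Fix $\eta_0\in(\kappa,\Lambda)$, and let $u^0=\eta_0|x|^q(1-t)^{1-q}$. Then $\partial_tu^0=H_{\eta_0}(Du^0)$, so $\nabla u^0\in\mathcal K$ for $x\neq0$. Choose small disjoint balls $U_n\subset(0,\frac12)\times\{1<|x|<2\}$ that accumulate only at $t=0$. Using a cutoff, replace $u^0$ near the center of $U_n$ by its tangent plane. The gradient stays in $\mathcal K$ if $U_n$ is small. Then apply the claim to achieve $\int_{U_n}|Du|^{\nu_*}\ge1$.

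The resulting function $u$ is $C^1$ on $(0,1)\times\bR^d$. It solves $\partial_tu=H_{\eta(t,x)}(Du)$ for a function $\eta$ with values in $(\kappa,\Lambda)$, which is continuous for $t>0$ and equals $\eta_0$ outside the balls. Take $L=\eta(t,x)|\xi|^q$, and start at a time $t>0$. Along a path of finite cost,
\[
\frac d{ds}u(s,x_s)+\eta(s,x_s)|\xi_s|^q\ge0 .
\]
Moreover, $0\le u(s,x_s)\le\eta_0\int_s^1|\xi|^q\,dr\to0$ as $s\uparrow1$. Hence $V\ge u$. Equality holds along any Peano solution for the feedback $\xi=DH_\eta(Du)$, which equals $x/(1-s)$ outside the balls. Thus $V=u$ for $t>0$, and (c) follows.
\end{proof}

\begin{appendix}
\section{Dynamic programming for measurable costs}

The cost $J_t(x;\xi,\rho)$ need not be continuous in $x$. For this reason the dynamic programming principle is derived from Theorem \ref{thm-holder}, whose proof used only part (a) below.

\begin{prop}\label{prop-dpp}
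Assume (H.1) and (H.2).
\begin{itemize}
\item[(a)] For $\sF_t$-measurable $\chi$, the value $\cV_t(\chi)$ is the decreasing limit of the costs of a sequence of controls. Moreover, $\cV_t(\chi)=\cV_t(\chi')$ a.s.\ on $\{\chi=\chi'\}$.
\item[(b)] If $p>2-2\gamma$ and $t<T$, then $V_t$ has a version that satisfies \eqref{holder} for all $x,y$. For this version, $\cV_t(\chi)=V_t(\chi)$ a.s.\ for every $\sF_t$-measurable $\chi$.
\item[(c)] Under (H.3), these versions can be chosen progressively measurable. For $t<u<T$ and every $\sF_t$-measurable initial state $\chi$,
\begin{equation}\label{dpp}
V_t(\chi)=\essinf_\xi E_t\Big[\int_t^uL_s(x_s,\xi_s)\,ds+V_u(x_u)\Big].
\end{equation}
\end{itemize}
\end{prop}

\begin{proof}
(a) Controls can be pasted along events of $\sF_t$, and \eqref{state} has pathwise unique solutions. So the costs are local in the initial state and form a downward directed family.

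(b) By Theorem \ref{thm-holder}, \eqref{holder} holds a.s.\ for all rational $x,y$. Thus, on $\mathbb Q^d$, the function $V_t$ is either identically infinite, or finite and locally H\"older continuous. We extend it to $\bR^d$ by continuity. By (a), $\cV_t(\chi)=V_t(\chi)$ if $\chi$ takes rational values. For general $\chi$, approximate it uniformly by such random variables and apply Theorem \ref{thm-holder} in both directions.

(c) Under (H.3) we may take $\gamma=\frac12$, so (b) applies. The inequality ``$\ge$'' in \eqref{dpp} follows from the tower property. For the converse, fix $\xi$ on $[t,u]$, and work on the event $\{E_t\int_t^u|\xi|^q\,ds<\infty\}$. By (a) and (b), there are controls on $[u,T]$ whose costs from $x_u$ decrease to $V_u(x_u)$. We may assume that these costs do not exceed $\Lambda|x_u|^q(T-u)^{1-q}+\Lambda_0T$, which bounds the cost of liquidation at a constant rate. Concatenation and dominated convergence give ``$\le$''.

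Taking $\xi=0$ in \eqref{dpp} shows that $V_t(x)+\Lambda_0t$ is a submartingale on $[0,T)$. Outside the countably many discontinuities of its mean, it agrees a.s.\ with its right limit along the rationals. Hence it has a progressively measurable modification. We choose such a modification for each rational $x$, and extend in $x$ by taking upper limits along rational points.
\end{proof}
\end{appendix}

\end{document}
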